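# A SECOND-MOMENT PROOF OF ε-OPTIMALITY FOR THE MGAE REINFORCEMENT SCHEME

Claude

*Autonomous unpublished manuscript*

## PREFACE

This paper gives a short proof of Baba's theorem that the MGAE reinforcement scheme is ε-optimal in a nonstationary multi-teacher environment where one action is best by a fixed margin. The proof computes one mean and one variance. It uses no auxiliary function, Taylor expansion or martingale convergence theorem.

As in Baba's proof, the two gain functions are bounded and nonpositive, they keep the action probabilities positive, and their sum is bounded away from zero. The last condition is missing from the printed statement of the theorem. We show that it cannot simply be deleted. We also show, by a separate argument, that it is needed only on compact subsets of the open simplex.

## INTRODUCTION

Norman (1968) proved that the two-action reward-inaction scheme selects the better action with high probability when its step size is small. Lakshmivarahan and Thathachar (1973) introduced the wider class of absolutely expedient schemes, and Baba and Sawaragi (1975) treated reward-inaction in a nonstationary environment. Baba (1983) then defined the MGAE scheme, which accepts responses in $[0,1]$ from several nonstationary teachers. Its ε-optimality is Theorem 1 of that paper.

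Baba's proof follows Norman's method. The probability of the best action is shown to converge almost surely, and its limit is shown to be 0 or 1. An exponential function of this probability is shown to be a supermartingale when a parameter is suitably chosen. Passing to the limit then bounds the probability of failure. Oyarzun and Ruf (2014) give a general form of this method, again with a zero-one lemma and a nonlinear transformation. For two actions in a stationary environment, Lamberton, Pagès and Tarrès (2004, Theorem 2) give another proof, by estimating the derivatives of a potential of the Markov chain.

In this paper we work with the probability itself. The variance of each of its increments is at most a small multiple of the mean of that increment. The means add up to at most one, so the noise accumulated over the entire run is small. One multiplication turns this fact into the theorem.

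Several ingredients are due to others. The formula for the mean increment is in Baba (1983), and summing the mean increments is standard (Lamberton, Pagès and Tarrès 2004, Proposition 2). The variance bound for reward-inaction is in Lamberton and Pagès (2005, Proposition 1). Both of the latter papers use second moments to bound absorption probabilities for decreasing step sizes, and Tarrès and Vandekerkhove (2012) compare accumulated noise with accumulated drift in that setting. Oyarzun and Ruf (2014, footnote 8) remark informally that small steps help because means add while standard deviations are subadditive. Our contribution is Lemma 2, which makes this remark a proof for a constant step size and replaces both the transformation and the zero-one lemma. We do not know of an earlier proof along these lines.

## BASIC MODEL OF THE AUTOMATON AND ITS MULTI-TEACHER ENVIRONMENT

The automaton has $r\ge2$ actions. At time $t=0,1,\dots$ it draws one of them according to the probability vector $P(t)=(p_1(t),\dots,p_r(t))$, where $p_j(0)=1/r$. Let $I_j(t)$ be 1 if action $j$ is drawn and 0 otherwise. Each of $n$ teachers returns a penalty in $[0,1]$, and $\xi_t\in[0,1]$ denotes the average of these penalties.

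Let $\mathcal F_t$ be the increasing σ-fields of information available before the draw at time $t$, and write $E_t$ for conditional expectation given $\mathcal F_t$. Let $C_j(t)\in[0,1]$ be the conditional mean of $\xi_t$ when action $j$ is drawn. Thus $P(t)$ and $C_j(t)$ are $\mathcal F_t$-measurable, and

$$E_t\{I_j(t)\}=p_j(t),\qquad E_t\{I_j(t)\,\xi_t\}=p_j(t)\,C_j(t). \tag{1}$$

The environment may depend on time and on the whole past, and the teachers may depend on one another. We require only Baba's condition (5): for some action $\alpha$ and some constant $d=\delta/n>0$,

$$C_\alpha(t)+d<C_j(t)\qquad\text{for all } t \text{ and all } j\ne\alpha. \tag{2}$$

**DEFINITION.** *A reinforcement scheme with step parameter $\vartheta>0$ is ε-optimal in this environment if*

$$\lim_{\vartheta\to0}\ \lim_{t\to\infty}E\{p_\alpha(t)\}=1 .$$

## ε-OPTIMALITY OF THE MGAE SCHEME

**MGAE SCHEME.** Let $\bar\lambda$ and $\bar\mu$ be Borel functions of the probability vector, called the gain functions. For $j=1,\dots,r$, set

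$$p_j(t+1)=p_j(t)+\vartheta R_t\,[I_j(t)-p_j(t)],\qquad R_t=\xi_t\,\bar\lambda[P(t)]-(1-\xi_t)\,\bar\mu[P(t)]. \tag{3}$$

This is Baba's scheme (14)–(17) after the substitution $\varphi_j=\vartheta\bar\lambda p_j$, $\psi_j=\vartheta\bar\mu p_j$ given by his (19)–(20). His remaining assumptions are the following.

**(A)** The functions $\bar\lambda$ and $\bar\mu$ are bounded, $\bar\lambda\le0$, $\bar\mu\le0$, and $\bar\lambda+\bar\mu<0$.

**(B)** For all sufficiently small $\vartheta$ (the only values considered) and all $j$,

$$1+\vartheta\bar\mu>0,\qquad p_j+\vartheta\bar\lambda(1-p_j)>0,\qquad p_j(1-\vartheta\bar\lambda)<1 .$$

Condition (B) keeps $P(t)$ in the open simplex, where all coordinates are positive. Indeed, (3) preserves the sum of the coordinates, is affine in $\xi_t$, and gives positive coordinates at $\xi_t=0$ and at $\xi_t=1$.

Put

$$g=-(\bar\lambda+\bar\mu),\qquad K=\sup g,\qquad \eta=\frac{\vartheta K}{d}.$$

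**THEOREM 1.** *Suppose that (2), (A) and (B) hold, and that $g\ge G$ for some constant $G>0$. Then $E\{p_\alpha(t)\}$ converges, and*

$$\lim_{t\to\infty}E\{p_\alpha(t)\}\ \ge\ 1-r\sqrt\eta . \tag{4}$$

*In particular, the MGAE scheme is ε-optimal.*

Baba introduces the lower bound on $g$ in the proof of his Lemma 3, between his equations (43) and (44). We return to it in the next section.

The proof uses two lemmas, neither of which needs that lower bound. We abbreviate

$$x_t=p_\alpha(t),\qquad D_t=x_{t+1}-x_t,\qquad g_t=g[P(t)].$$

**LEMMA 1.** *Under (2), (A) and (B),*

$$E_t\{D_t\}\ \ge\ \vartheta d\,g_t\,x_t(1-x_t)\ \ge\ 0,\qquad E_t\{D_t^2\}\ \le\ \eta\,E_t\{D_t\}. \tag{5}$$

*Proof.* We suppress the time index. We have $D=\vartheta R\,(I_\alpha-x)$ and $R=-\bar\mu-g\xi$. Hence, by (1) and (2),

$$E_t\{D\}=\vartheta g\,x\sum_{j\ne\alpha}p_j\,(C_j-C_\alpha)\ \ge\ \vartheta d\,g\,x(1-x).$$

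Since $R$ lies between $\bar\lambda$ and $-\bar\mu$, we have $|R|\le g\le K$. Since $I_\alpha$ has conditional variance $x(1-x)$, it follows that

$$E_t\{D^2\}\ \le\ \vartheta^2K\,g\,x(1-x)\ \le\ \eta\,E_t\{D\}. \qquad\blacksquare$$

**LEMMA 2.** *Under (2), (A) and (B), for every $t$,*

$$1-E\{x_t\}\ \le\ r\,E\{x_t(1-x_t)\}+r\sqrt\eta . \tag{6}$$

*Proof.* Let $N_t=\sum_{s<t}(D_s-E_s\{D_s\})$ be the accumulated noise. Its terms are orthogonal, because each has conditional mean zero given the earlier ones. By (5),

$$E\{N_t^2\}\ \le\ \sum_{s<t}E\{D_s^2\}\ \le\ \eta\sum_{s<t}E\{D_s\}\ =\ \eta\,E\{x_t-x_0\}\ \le\ \eta .$$

Since every $E_s\{D_s\}$ is nonnegative, $1/r=x_0\le x_t-N_t$. Multiplying by $1-x_t\in[0,1]$ gives

$$\frac{1-x_t}{r}\ \le\ x_t(1-x_t)+|N_t| .$$

Take expectations and use $E|N_t|\le\sqrt{E\{N_t^2\}}\le\sqrt\eta$. ∎

*Proof of Theorem 1.* By (5),

$$E\{x_{t+1}\}-E\{x_t\}\ \ge\ \vartheta dG\,E\{x_t(1-x_t)\}\ \ge\ 0. \tag{7}$$

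The sequence $E\{x_t\}$ is therefore nondecreasing and bounded, so it converges and its increments tend to zero. Then (7) gives $E\{x_t(1-x_t)\}\to0$, and (6) gives (4). Finally, $\eta\to0$ as $\vartheta\to0$. ∎

*Remarks.* The theorem is now proved. The following two refinements hold under its hypotheses.

(a) *Finite time.* Let $\kappa=\vartheta dG/r$, and take $\vartheta$ small enough that $\kappa\le1$. By (6) and (7), the quantity $v_t=1-E\{x_t\}-r\sqrt\eta$ satisfies $v_{t+1}\le(1-\kappa)v_t$. Hence

$$E\{p_\alpha(t)\}\ \ge\ 1-r\sqrt\eta-(1-\kappa)^t\qquad\text{for all } t.$$

(b) *Exponential accuracy.* Although Baba's theorem asserts only a limit, his proof gives an error exponentially small in $1/\vartheta$, with an unspecified constant. This too follows from (5), if one brings in Norman's exponential function. Since $d<1$, we have $|D_t|\le\vartheta K\le\eta$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ and (5) give $E_t\{e^{-D_t/\eta}\}\le1$, so that $E\{e^{-x_t/\eta}\}\le e^{-1/(r\eta)}$. Multiplying $1\le e^{-x_t/\eta}+x_t/\eta$ by $1-x_t$ and using $E\{x_t(1-x_t)\}\to0$, we obtain

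$$\lim_{t\to\infty}E\{p_\alpha(t)\}\ \ge\ 1-e^{-1/(r\eta)} .$$

## THE LOWER BOUND ON THE GAINS

The printed statement of Baba's theorem lists only (2), (A) and (B). Read literally, with no regularity of the gains, it is false.

*Example.* Let $r=2$, $\alpha=1$, $0<\vartheta<1$ and $\bar\lambda=0$. Let $\bar\mu=-(3/4-p_1)$ when $p_1<3/4$, and $\bar\mu=-1$ otherwise. Conditions (A) and (B) hold. If $x_t<3/4$, then

$$x_{t+1}\ \le\ x_t+\vartheta\,(3/4-x_t)\ <\ 3/4 .$$

As $x_0=1/2$, we have $E\{x_t\}\le3/4$ for all $t$ and $\vartheta$, in every environment.

In this example the gain tends to zero at an interior point of the simplex. The next theorem shows that nothing else can go wrong.

**THEOREM 2.** *Suppose that (2), (A) and (B) hold, and that $g$ is bounded away from zero on each compact subset of the open simplex. Then (4) holds, and the MGAE scheme is ε-optimal.*

Under (A), the condition on $g$ is automatic when the gains are continuous on the open simplex. It also admits pure penalty schemes such as $\bar\mu=0$, $\bar\lambda=-\min_jp_j$, which have no uniform bound $G$.

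*Proof.* By (5), $E\{x_t\}$ converges. By Lemma 2, it is enough to prove that $E\{x_t(1-x_t)\}\to0$.

We first show that $\sum_tg_t=\infty$ almost surely. Fix $j$ and put $Z_t=p_j(t+1)/p_j(t)-1>-1$. By (3),

$$E_t|Z_t|\ \le\ \vartheta g_t\,\frac{E_t|I_j(t)-p_j(t)|}{p_j(t)}\ \le\ 2\vartheta g_t .$$

For each positive integer $L$, the event $A_t=\{g_0+\dots+g_t\le L\}$ belongs to $\mathcal F_t$. Therefore

$$E\Big\{\sum_t1_{A_t}|Z_t|\Big\}\ \le\ 2\vartheta\,E\Big\{\sum_t1_{A_t}g_t\Big\}\ \le\ 2\vartheta L .$$

Thus, almost surely on the event $\{\sum_t g_t<\infty\}$, the series $\sum_t|Z_t|$ converges, and $p_j(t)=r^{-1}\prod_{s<t}(1+Z_s)$ has a positive limit. This holds for every $j$, so on that event the path $P(t)$ stays in a compact subset of the open simplex. Then $\inf_tg_t>0$, which contradicts $\sum_t g_t<\infty$. The event therefore has probability zero.

Next, summing the first inequality in (5) gives

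$$\vartheta d\,E\Big\{\sum_tg_t\,x_t(1-x_t)\Big\}\le1 .$$

Since $\sum_t g_t=\infty$, we get $\liminf_t x_t(1-x_t)=0$ almost surely. By (5), $x_t$ is a bounded submartingale, and every bounded submartingale converges almost surely (Doob 1953). Hence $x_t(1-x_t)\to0$ almost surely, and also in mean by bounded convergence. ∎

## CONCLUSION

Under the assumptions used in Baba's proof, the ε-optimality of the MGAE scheme follows from the two moment estimates (5), the orthogonality of the noise terms, and the convergence of a bounded monotone sequence of numbers. The same argument gives an explicit bound at every finite time. With the martingale convergence theorem added, the uniform lower bound on the gains can be replaced by a local one, which covers all continuous gains satisfying (A) and (B). Without any lower bound the conclusion can fail.
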